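# The Price of Post-Hoc Calibration in Learning to Defer with a Frozen Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

A *learning to defer* (L2D) system passes a case to a human when its forecast of the human's correctness reaches the classifier's confidence. Recalibrating that forecast therefore changes who decides. We determine how much data is needed, in the worst case, to reach expected calibration error $\varepsilon$ while losing at most $\delta$ in system accuracy. The classifier's confidence is frozen and assumed calibrated given the original deferral decision. For constant success probability, the sample complexity is
$$\Theta\!\left(\frac{1}{\varepsilon^{2}(\varepsilon+\delta^{\alpha})}\right),$$
where $\alpha=1/2$ for randomized forecasts, $\alpha=2/3$ for deterministic forecasts, and $\alpha=1$ for forecasts that pool only contiguous ranges of confidence. There are no logarithmic gaps. In particular, calibration with no loss of accuracy takes $\Theta(\varepsilon^{-3})$ samples. If accuracy must be preserved at every deferral fee simultaneously, no finite sample suffices.

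## 1 Introduction

Automated systems increasingly share their work with people. A diagnostic model may handle routine images and send the rest to a physician. In *learning to defer* (Madras et al., 2018; Mozannar & Sontag, 2020), the system makes this choice by comparing its own confidence with its forecast that the physician will be right.

That forecast has two jobs: it reports a risk, and it routes the case. Verma & Nalisnick (2022) showed that the softmax surrogate can do the first job badly, even reporting probabilities above one. Their one-vs-all (OvA) surrogate was better calibrated in experiments and no less accurate. They also noted that no general procedure was known for fitting a post-hoc calibration map in L2D.

The two jobs can conflict. Calibrating from limited data calls for giving many cases the same forecast. Yet each case has its own threshold, the classifier's confidence, and a shared forecast may land on the wrong side of it.

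In this paper, we ask how far calibration without loss of accuracy can be turned into a guarantee. We freeze a calibrated classifier, refit the expert forecast, and prove matching upper and lower bounds on the data required. Table 1 summarizes them.

| Forecast | General $\delta$ | $\delta=\varepsilon$ | $\delta=0$ |
|---|---|---|---|
| Randomized | $\varepsilon^{-2}/(\varepsilon+\delta^{1/2})$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-3}$ |
| Deterministic | $\varepsilon^{-2}/(\varepsilon+\delta^{2/3})$ | $\varepsilon^{-8/3}$ | $\varepsilon^{-3}$ |
| Contiguous | $\varepsilon^{-2}/(\varepsilon+\delta)$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |

*Table 1. Sample complexity, up to absolute constants, for calibration error $\varepsilon$ and accuracy loss $\delta$ in the setting of Section 2.*

The last row's lower bound covers every monotone transformation of the expert score, including temperature scaling and isotonic regression. When $\delta=\varepsilon$, these methods are polynomially suboptimal. The faster procedures pool a few carefully chosen cases with others far from them.

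## 2 Background: Post-Hoc Calibration for L2D

**Data.** An example consists of features $x$, a label $y\in\{1,\dots,K\}$ and an expert prediction $m$. We write $z=\mathbb I[m=y]$.

**Models.** We are given a classifier $h$, its confidence $c(x)\in(0,1]$, and a base rejector $r_0(x)\in\{0,1\}$, where $1$ means defer. The error of the system with rejector $r$ is
$$L(r)=\mathbb E\big[(1-r)\,\mathbb I[h(x)\ne y]+r\,\mathbb I[m\neq y]\big].$$
We assume the classifier has already been calibrated on each side of the base decision:
$$\mathbb P\big(h(x)=y \mid c(x),r_0(x)\big)=c(x).\tag{A}$$
We assume nothing about the expert or the quality of $r_0$.

**Forecasts.** A forecast is a value $p\in[0,1]$ drawn from a distribution that depends only on $x$. It induces the rejector $r_p=\mathbb I[p\ge c(x)]$. The OvA and softmax systems both apply this rule to their probability estimates. We evaluate a forecast by
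$$\mathrm{ECE}(p)=\mathbb E\big|\mathbb E[z\mid p]-p\big|,\qquad \mathrm{Cost}(p)=L(r_p)-L(r_0).$$
We also consider a stricter error that audits deferred and retained cases separately:
$$\mathrm{ECE}^{\perp}(p)=\mathbb E\big|\mathbb E[z\mid p,r_p]-p\big|\ \ge\ \mathrm{ECE}(p).$$

We distinguish three nested classes of forecasts, each labeled by an exponent.

- *Randomized* ($\alpha=1/2$): all forecasts.
- *Deterministic* ($\alpha=2/3$): all functions of $x$.
- *Contiguous* ($\alpha=1$): functions of $(c,r_0)$ whose level sets, for each value of $r_0$, are intervals in $c$.

**Learning.** A procedure knows $(h,c,r_0)$, receives $n$ independent examples, and outputs a forecast. It may use randomness in training, whatever the class of its output. Let $n_\alpha(\varepsilon,\delta)$ be the least $n$ for which some procedure with outputs in class $\alpha$ achieves
$$\mathrm{ECE}(p)\le\varepsilon\quad\text{and}\quad\mathrm{Cost}(p)\le\delta$$
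with probability at least $3/4$ on every instance satisfying (A). Throughout, $0<\varepsilon\le 1/10$ and $0\le\delta\le1$, and all implied constants are absolute.

## 3 The Problem with Calibrating a Forecast That Also Routes

Either requirement is easy alone. A constant forecast can be calibrated from $O(\varepsilon^{-2})$ samples, and the forecast $p=r_0$ has zero cost. Together they are harder.

**A Slightly Better Expert.** Suppose the confidence takes $M$ evenly spaced values, and the expert beats the classifier everywhere by a small fraction of the spacing. The system should always defer. If we pool adjacent cases and report their mean, the upper half of the pool is no longer deferred. If we round the forecast up to the top of the pool, it becomes overconfident. If we do not pool, we must learn $M$ separate probabilities.

A less obvious option is to pool distant cases. The next theorem limits every option.

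**Theorem 3.1.** *For each of the three classes,*
$$n_\alpha(\varepsilon,\delta)=\Omega\!\left(\frac1{\varepsilon^2(\varepsilon+\delta^\alpha)}\right).$$
*Moreover, achieving $\mathrm{ECE}^\perp\le\varepsilon$ with probability $3/4$ takes $\Omega(\varepsilon^{-3})$ samples, even for randomized forecasts with no constraint on cost. Both bounds hold for $K=2$ and $c(x)=\mathbb P(h(x)=y\mid x)$.*

The proof is in Appendix A. It shows that a successful forecast must nearly identify $x$, and that such a forecast needs about $\varepsilon^{-2}$ samples per value of $x$.

In the hard instances, $r_0$ comes from a base forecast $p_0=c+\Delta$ for a constant $\Delta$. Every monotone function of $p_0$ is then contiguous, so the bound with $\alpha=1$ applies to it.

**Deferral Fees.** One may want a single forecast to serve many operating points, as in the budget experiments of Verma & Nalisnick (2022). Charge a fee $\lambda$ per deferral, so that the system defers when $p\ge c+\lambda$. The cost relative to a base forecast $p_0$ is
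$$\mathrm{Cost}_\lambda(p)=\mathbb E\Big[\big(\mathbb I[p_0\ge c+\lambda]-\mathbb I[p\ge c+\lambda]\big)\big(z-\mathbb I[h(x)=y]-\lambda\big)\Big].$$

**Proposition 3.2.** *Suppose a procedure is given $p_0$ and achieves $\mathrm{ECE}\le1/20$ and $\sup_{\lambda\in[0,1]}\mathrm{Cost}_\lambda\le\delta$ with probability $3/4$ whenever $c(x)=\mathbb P(h(x)=y\mid x)$. For sufficiently small $\delta>0$, it needs $\Omega(\delta^{-1/2})$ samples. For $\delta=0$, no finite sample size suffices.*

## 4 Calibrated and Accurate L2D by Pooling

We now match Theorem 3.1. Our procedures read only $c(x)$ and $r_0(x)$. They apply equally to OvA and softmax systems, since the range of the original expert estimate plays no role.

### 4.1 Calibration at No Cost

**Theorem 4.1.** *Under (A), $O(\varepsilon^{-3})$ samples suffice to output a contiguous forecast that, with probability at least $3/4$, has $\mathrm{ECE}^\perp\le\varepsilon$ and $\mathrm{Cost}\le0$.*

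The procedure builds a histogram over $(c,r_0)$ and estimates the gain from overruling $r_0$ wherever the histogram disagrees with it. If the gain is clearly positive, it overrules. Otherwise it clips the histogram so that no decision changes. The gain from overruling and the calibration error added by clipping agree up to $O(\varepsilon)$, so one choice is always safe. The proof is in Appendix B.

### 4.2 Pooling with Donors

To go faster, we first study a problem with no sampling. Let $U\subset[0,1]$ be a finite set of thresholds, with positive weights $w(u)$ of total at most one and means $q(u)\in[0,2]$. A *scheme* gives each $u$ a random value $V$ with finite support.

- It is *exact* if $\sum_u w(u)\,\mathbb P(V=v\mid u)\,(q(u)-v)=0$ for every $v$.
- It *drops* $u$ when $V<u$. Its *loss* is $\sum_u w(u)\,\mathbb P(V<u\mid u)\,(q(u)-u)$.
- Its *size* is the least number of intervals partitioning $U$ on each of which the law of $V$ is constant.

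**Lemma 4.2 (Pooling).** *For every $(U,w,q)$ and integer $k\ge1$, there are exact schemes of size at most $24k$ that are*

*(a) deterministic and nondecreasing, with loss at most $k^{-1}$;*

*(b) deterministic, with loss at most $100\,k^{-3/2}$;*

*(c) randomized, with loss at most $12\,k^{-2}$.*

To see where the exponents come from, return to the slightly better expert and use $k$ bins. Rounding every bin up creates total overconfidence of order $1/k$. We cancel it by mixing in cases from the top few bins, which we call *donors*. The donors are misrouted, but they have mass about $1/k$ and each costs only about $1/k$. This gives $k^{-2}$.

A deterministic scheme may be unable to divide a donor among bins. It can instead form $\sqrt k$ larger pools and give each a few whole donors, which gives $k^{-3/2}$. Appendix C proves the lemma for arbitrary weights and means.

### 4.3 Theoretical Analysis

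A scheme of size $O(k)$ can be calibrated from $O(k/\varepsilon^2)$ samples. Its cost is harder to control, because $\delta$ can be far below the sampling error. We apply Lemma 4.2 to every distribution in a confidence set, and then use the minimax theorem to find one mixture that works for all of them.

**Theorem 4.3.** *For each of the three classes,*
$$n_\alpha(\varepsilon,\delta)=O\!\left(\frac1{\varepsilon^2(\varepsilon+\delta^\alpha)}\right).$$

The proof is in Appendix D. Combining it with Theorem 3.1 gives our main result.

**Corollary 4.4.** *In the setting of Section 2, $n_\alpha(\varepsilon,\delta)=\Theta\big(\varepsilon^{-2}/(\varepsilon+\delta^\alpha)\big)$. The minimax rate of $\max\{\mathrm{ECE},\mathrm{Cost}\}$ is therefore $n^{-2/5}$ for randomized forecasts, $n^{-3/8}$ for deterministic forecasts, and $n^{-1/3}$ for contiguous forecasts.*

If (A) fails, the calibration guarantees are unaffected. The cost guarantees weaken by at most $\mathbb E|\mathbb P(h(x)=y\mid c,r_0)-c|$, because our forecasts depend only on $(c,r_0)$.

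## 5 Related Work

Mozannar & Sontag (2020) introduced a consistent surrogate for L2D, and Verma & Nalisnick (2022) raised the question of its calibration. Cao et al. (2023) traced the unbounded estimates to symmetry of the loss and proposed an asymmetric softmax. These analyses concern surrogate minimizers and surrogate excess risk. Nalisnick et al. (2026) study how finely a rejector must be calibrated to route well. We study the data needed to calibrate a given system without harming it.

Binning and isotonic regression are standard recalibration methods (Zadrozny & Elkan, 2001; 2002). Sun et al. (2023) balance calibration against sharpness for binning. Hu et al. (2026) show that online recalibration to error $\varepsilon$ with excess squared loss $\varepsilon^2$ takes about $\varepsilon^{-3}$ rounds. In those works, harm is a function of the forecast and the outcome. Our cost jumps at a threshold that varies from case to case.

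Collina et al. (2026a) proved that multicalibration has sample complexity $\tilde\Theta(\varepsilon^{-3})$, and Noarov & Roth (2026) showed that deterministic predictors attain it. Our hard family follows the former paper's pattern of hiding bits in an increasing mean. Our $\mathrm{ECE}^\perp$ lower bound adapts the prediction-dependent groups of Collina et al. (2026b).

The closest results in form concern calibrated multiaccuracy. Gibbs & Tibshirani (2025) proved an $\Omega(\varepsilon^{-5/2})$ lower bound for deterministic predictors, and Lu et al. (2026) showed that randomized predictors need strictly fewer samples than deterministic ones. Ours is thus not the first such separation in calibration. Their criterion tests residuals against functions of $p$ alone or of $x$ alone. Deferral involves $\mathbb I[p\ge c(x)]$, which depends on both, and we control its cost down to $\delta=0$.

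Mixing favorable cases into a pool to lift it over a threshold is the basic device of Bayesian persuasion (Kamenica & Gentzkow, 2011). Lemma 4.2(a) uses the pool-adjacent-violators algorithm (Ayer et al., 1955). The interval norm in Appendix D is standard in density estimation (Devroye & Lugosi, 2001).

## 6 Conclusions

With a frozen, calibrated classifier and one operating point, the expert forecast can always be calibrated without losing accuracy. The price is $\Theta(\varepsilon^{-3})$ samples. Accepting some loss lowers the price by an amount that depends on whether the forecast may pool distant cases and whether it may randomize.

These savings call for caution. Donors may receive forecasts far from their true probabilities, and the worst-case savings vanish when deferred and retained cases are audited separately. This favors reporting $\mathrm{ECE}^\perp$ in safety-critical uses. Our results are statistical, and we make no running-time claim for the minimax step of Theorem 4.3.

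## Appendix A: Lower Bounds

### A.1 The Hard Family

Let $M\ge64$ and let $x$ be uniform on $\{1,\dots,M\}$. Put
$$s=\frac1{4M},\qquad \Delta=\frac{s}{100},\qquad c_i=\frac12+is,\qquad q_i=c_i+\Delta+\xi\sigma_i,$$
where $\sigma\in\{\pm1\}^M$ and $0<\xi\le1/5$.

Take $K=2$, $h\equiv1$, $r_0\equiv1$, and $\mathbb P(y=1\mid x=i)=c(i)=c_i$. Given $x=i$, draw $z\sim\mathrm{Ber}(q_i)$ independently of $y$. The expert predicts $y$ if $z=1$ and the other label otherwise.

Call a forecast *revealing* if some measurable function $\varphi$ satisfies $\mathbb P(\varphi(p)=x)\ge3/4$. This property does not depend on $\sigma$ or $\xi$.

**Lemma A.1.** *Fix a revealing forecast, a set $G$ of at least $3M/4$ indices, and the signs outside $G$. If the signs in $G$ are independent and uniform, then $\mathbb P_\sigma(\mathrm{ECE}\le\xi/4)\le1/4$.*

*Proof.* Let $\pi_i(p)=\mathbb P(x=i\mid p)$, so that $\mathrm{ECE}=\mathbb E_p\,|\sum_i\pi_i(p)q_i-p|$. If $\varphi(p)\in G$, the average of the integrand over the single sign $\sigma_{\varphi(p)}$ is at least $\xi\,\pi_{\varphi(p)}(p)$. Hence
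$$\mathbb E_\sigma\mathrm{ECE}\ge\xi\,\mathbb P(\varphi(p)=x,\ x\in G)\ge\xi/2.$$
Changing one sign changes the ECE by at most $2\xi/M$. By the Efron–Stein inequality, its variance is at most $\xi^2/M$. Chebyshev's inequality bounds the probability by $16/M\le1/4$. ∎

**Lemma A.2.** *Let $\xi=4\varepsilon$ and $\varepsilon+\delta^\alpha\le1/(16000M)$. A forecast in class $\alpha$ that has $\mathrm{ECE}\le\varepsilon$ and $\mathrm{Cost}\le\delta$ for some $\sigma$ is revealing. So is any forecast with $\mathrm{ECE}^\perp\le\varepsilon$ for some $\sigma$.*

*Proof.* We have $\varepsilon\le\Delta/8$, so $\Delta/2\le q_i-c_i\le3\Delta/2$. Let $\beta=\mathbb P(p<c)$. The cost is $\mathbb E[\mathbb I[p<c](q_x-c_x)]\ge\beta\Delta/2$. The two hypotheses therefore give
$$\mathbb E\big|\mathbb E[p-c\mid p]\big|\le2\Delta,\qquad \beta\le800M\delta\le800M(16000M)^{-1/\alpha}.\tag{1}$$

*Randomized forecasts.* Here (1) gives $\beta\le\Delta$. Thus
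$$\mathbb E|p-c|=\mathbb E(p-c)+2\,\mathbb E(c-p)_+\le4\Delta=s/25.$$
By Markov's inequality, $|p-c|<s/2$ with probability at least $23/25$. Decoding to the nearest $c_i$ shows that $p$ is revealing.

*Deterministic forecasts.* It suffices to show that at most $M/4$ points lie in level sets with more than one point. Let $t=\beta M$ be the number of points with $p<c$. By (1), $t\le\sqrt M/25$.

For a level set $S$ with value $v$, put $D_S=\sum_{i\in S}(v-c_i)$. By (1),
$$\sum_S|D_S|\le2\Delta M.\tag{2}$$
Suppose $S$ has $a_S$ points with $c_i\le v$ and $t_S$ points with $c_i>v$. The $c_i$ are spaced by $s$, so $D_S\ge s\,a_S(a_S-1)/2-t_S$. For any collection of level sets, (2) now gives
$$\sum_S a_S(a_S-1)\le M/25+8M\sum_S t_S.\tag{3}$$

Apply (3) to the sets with $t_S=0$. Those with more than one point contain at most $M/25$ points in total.

There are at most $t$ other sets. If $t\ge1$, then (3) gives $\sum(a_S-1)_+^2\le9Mt$ over these sets, and Cauchy–Schwarz gives $\sum(a_S-1)_+\le3t\sqrt M$. They therefore contain at most $3t\sqrt M+2t\le M/5$ points. Finally, $M/25+M/5<M/4$.

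*Contiguous forecasts.* Now (1) gives $t\le M/20$. A level set consists of $\ell$ consecutive points. If $\ell\ge2$ and $t_S<\ell/4$, then
$$D_S\ge s\sum_{j=1}^{\ell}(\ell-t_S-j)=\frac{s\ell(\ell-2t_S-1)}2\ge\frac{s\ell}2.$$
By (2), these sets contain at most $M/25$ points. Sets with $t_S\ge\ell/4$ contain at most $4t\le M/5$ points. Again $p$ is revealing.

*The stricter error.* If $\mathrm{ECE}^\perp\le\varepsilon$, then
$$\mathbb E|p-c|=\mathbb E[(2r_p-1)(p-z)]+\mathbb E[(2r_p-1)(q_x-c)]\le\varepsilon+3\Delta/2\le2\Delta.$$
We conclude as in the randomized case. ∎

### A.2 Proof of Theorem 3.1

Set $M=\lfloor1/(16000(\varepsilon+\delta^\alpha))\rfloor$, using $\delta=0$ in this formula for the $\mathrm{ECE}^\perp$ claim.

If $M<64$, the claim reduces to $\Omega(\varepsilon^{-2})$. On a one-point feature space, $\mathrm{ECE}\ge|\mathbb Ep-\mathbb Ez|$, so this is the usual lower bound for estimating a Bernoulli mean.

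Otherwise use the hard family with $\xi=4\varepsilon$ and uniform $\sigma$. Suppose $n\le M/(64\xi)^2$. Condition on the sampled features, and let $n_i$ count the occurrences of $i$.

The values of $z$ observed at $i$ have law $P_i^+$ or $P_i^-$, according to $\sigma_i$. All $q_i$ lie in $[1/2,4/5]$, so the Kullback–Leibler divergence per observation is at most $(2\xi)^2/0.16=25\xi^2$. By Pinsker's inequality, the total variation distance $\theta_i$ between $P_i^+$ and $P_i^-$ is at most $4\xi\sqrt{n_i}$.

Write $P_i^\pm=(1-\theta_i)Q_i+\theta_iQ_i^\pm$, where $Q_i$ does not depend on the sign. Generate the observations by first choosing a mixture component for each $i$. Let $G$ be the set of indices that use $Q_i$. Then
$$\mathbb E|G^c|/M\le4\xi\sqrt{n/M}\le1/16,$$
so $|G|\ge3M/4$ with probability at least $3/4$.

Condition on $G$, the data, the procedure's randomness and the signs outside $G$. The output is now fixed, while the signs in $G$ remain independent and uniform. By Lemma A.1, the overall probability that the output is revealing and has $\mathrm{ECE}\le\varepsilon$ is at most $1/4+1/4$.

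By Lemma A.2, a successful procedure makes this probability at least $3/4$. Hence $n>M/(256\varepsilon)^2$. ∎

### A.3 Proof of Proposition 3.2

Take any $M\ge64$ with $\delta\le\Delta/8=1/(3200M)$, and let $p_0=c+\Delta$. Suppose $n\le\sqrt M/3$.

First consider the null instance $q_i=c_i+\Delta$. There,
$$\mathrm{Cost}_0=\Delta\,\mathbb P(p<c),\qquad\mathrm{Cost}_{2\Delta}=\Delta\,\mathbb P(p\ge c+2\Delta).$$
A successful output has $\mathbb P(c\le p<c+2\Delta)\ge3/4$ and so is revealing.

Now take $\xi=1/5$ and uniform $\sigma$. Some feature repeats with probability at most $n^2/(2M)\le1/18$. Given no repeat, the data have the same law as under the null instance. The output is therefore revealing with probability at least $3/4-1/18$.

Apply Lemma A.1 with $G$ the set of unsampled indices. It gives
$$\mathbb P(\mathrm{ECE}\le1/20)\le1/4+1/18+1/4<3/4,$$
a contradiction. Thus $n>\sqrt M/3$. For $\delta>0$, take $M=\lfloor1/(3200\delta)\rfloor$. For $\delta=0$, $M$ can be arbitrarily large. ∎

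## Appendix B: Calibration at No Cost

### B.1 Orientation and Rounding

Write $g=r_0(x)$. Let $(\tilde c,\tilde z,\tilde p)$ equal $(c,z,p)$ when $g=1$, and $(1-c,1-z,1-p)$ when $g=0$.

Fix an integer $N\ge2$, and put $\gamma=1/N$ and $U=\{0,\gamma,\dots,1\}$. If $g=1$, let $u$ be the least grid point with $u\ge\tilde c$. If $g=0$, let it be the least grid point with $u>\tilde c$. Then $u\ge\gamma$ and $0\le u-\tilde c\le\gamma$.

In both groups, $\tilde p\ge u$ keeps the base decision and $\tilde p\le u-\gamma$ reverses it. All forecasts below depend on $x$ only through $(g,u)$ and avoid the interval $(u-\gamma,u)$. By (A), they satisfy
$$\mathrm{Cost}(p)=\mathbb E\big[\mathbb I[\tilde p<u](\tilde z-\tilde c)\big]\le\mathbb E\big[\mathbb I[\tilde p<u](\tilde z-u+\gamma)\big].\tag{4}$$

### B.2 Proof of Theorem 4.1

Take $N=\lceil7/\varepsilon\rceil$. There are $2N$ cells $j=(g,u)$. Let $w_j$ be the mass of a cell and $q_j$ the mean of $\tilde z$ in it. Let $\hat w_j,\hat q_j$ be their estimates from $n$ samples, with $\hat q_j=0$ for empty cells. We have
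$$w_j|\hat q_j-q_j|\le|\hat w_j-w_j|+|\hat w_j\hat q_j-w_jq_j|.$$
Each term on the right has expectation at most $\sqrt{w_j/n}$, so the expected sum over cells is at most $2\sqrt{2N/n}$. With $n=O(N^3)$, we get $\sum_jw_j|\hat q_j-q_j|\le\gamma$ with probability at least $7/8$.

Let $F=\{j:\hat q_j\le u-\gamma\}$ and $\Gamma=\sum_{j\in F}w_j(u-q_j)$. Define two candidates for $\tilde p$.

- **Overrule.** Use $\hat q_j$ on $F$ and $\max\{\hat q_j,u\}$ elsewhere. This is within $\gamma$ of $\hat q_j$, so $\sum_jw_j|\tilde p_j-q_j|\le2\gamma$. By (4), the cost is at most $\gamma-\Gamma$.
- **Clip.** Use $\max\{\hat q_j,u\}$ everywhere. The cost is zero, and $\sum_jw_j|\tilde p_j-q_j|\le2\gamma+\sum_{j\in F}w_j(u-\hat q_j)\le3\gamma+\Gamma$.

With $O(N^2)$ fresh samples, estimate $\Gamma$ to within $\gamma$ with probability at least $7/8$. Overrule if the estimate is at least $2\gamma$, and clip otherwise. In the first case $\Gamma\ge\gamma$, and in the second $\Gamma\le3\gamma$. Either way, the cost is at most zero and $\sum_jw_j|\tilde p_j-q_j|\le6\gamma$.

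Each value lies in $[u,1]$ or in $[0,u-\gamma]$. Move the values by at most $\gamma$, within these intervals, so that they are distinct for each $g$. This is possible because only the cell $u=1$ can be pinned at $1$, and only the cell $u=\gamma$ can be pinned at $0$.

No decision changes, and the forecast is now contiguous. Both $p$ and $r_p$ are functions of the cell, so $\mathrm{ECE}^\perp\le7\gamma\le\varepsilon$. ∎

## Appendix C: Proof of the Pooling Lemma

An *interval* is a run of consecutive points of $U$, and a *suffix* is a final segment of an interval. The *mean* of a set is the $w$-weighted mean of $q$. Each scheme below consists of pools, possibly fractional, whose value equals their mean. It is therefore exact, even if two pools share a value.

### C.1 Part (a)

Start with singleton blocks. Repeatedly merge two adjacent blocks whenever the left mean is at least the right mean.

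Throughout, every suffix of a block has mean at most that of the block. To see this, consider a merge. A suffix inside the right block has mean at most the right mean, which is at most the merged mean. Any longer proper suffix omits a prefix of the left block. That prefix has mean at least the left mean, which is at least the merged mean.

At the end, the block means increase. Pool the blocks whose means lie in the same range $[i/k,(i+1)/k)$, and give each pool its mean $v$. This is a nondecreasing scheme of size at most $2k+1$.

The dropped points of a pool have $u>v$. They form a union of suffixes of blocks, each with mean below $v+1/k$. The total loss is therefore at most $1/k$.

### C.2 Common Construction for Parts (b) and (c)

**Splitting an interval.** Let $I$ be an interval with least point $a$ and greatest point $b$. Choose a suffix $S$, possibly empty, that maximizes $\sum_{u\in S}w(u)(q(u)-b)$. Let $T=I\setminus S$.

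If $S$ is nonempty, its mean is at least $b$. We give it its mean, which drops nothing.

By maximality, every suffix of $T$ has $\sum w(u)(q(u)-b)\le0$. The points dropped by any single value form a suffix. Hence:

> $(\ast)$ Giving all points of $T$ a common value, or a common law of values, incurs loss at most $w(T)(b-a)$.

Suppose $T$ is nonempty. If $a=b$, or if the mean of $T$ is below $a$, we give $T$ its mean, at loss at most zero. Otherwise we call $T$ *tight* and write $a_T=a$ and $b_T=b$. The mean of a tight piece lies in $[a_T,b_T]$.

**The partition.** Cut $U$ at the thresholds $i/k$ for $i=1,\dots,k-1$. For each such $i$, also isolate the first point, if any, at which the cumulative weight reaches $i/k$. This gives at most $3k$ intervals. Each is a singleton or has both weight and width at most $1/k$.

Split every interval. Only the tight pieces remain unassigned. They have weight at most $1/k$, and their ranges $[a_T,b_T]$ are disjoint.

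**Width classes.** For $B=1,2,4,\dots$, put $\eta=1/(Bk)$. Class $B$ consists of the tight pieces with $\eta/2<b_T-a_T\le\eta$. We treat each class separately, using a target weight $\omega$ given below.

If the class has weight below $\omega$, give each piece its mean. By $(\ast)$, the loss is at most $\omega\eta$, which is within the bounds derived below.

Otherwise, take pieces from the top until their weight first reaches $\omega$. These are the *donors*, and their weight is at most $\omega+1/k$. Let $\tau$ be the least $a_T$ among them, so that every donor has mean at least $\tau$.

List the remaining pieces, if any, in descending order as $T_0,T_1,\dots,T_J$. Give $T_0$ its mean. The ranges of $T_0,\dots,T_{j-1}$ lie between $T_j$ and $\tau$, so
$$d_j:=\tau-b_{T_j}\ge j\eta/2\qquad(1\le j\le J).\tag{5}$$

### C.3 Part (b)

Take $\omega=24\sqrt{B/k}$, and let $i_j=\lfloor\sqrt{kd_j}\rfloor$.

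Pieces with $i_j=0$ receive their own means. By (5), there are at most $2B$ of them, counting $T_0$. Their weight is at most $\min\{1,2B/k\}\le\sqrt{2B/k}$.

For $1\le i\le\sqrt k$, let $A_i$ be the union of the pieces with $i_j=i$, and put $v_i=\tau-i^2/k$. Every point of $A_i$ is at most $v_i$. Every piece in $A_i$ has mean at least
$$\tau-\frac{(i+1)^2}{k}-\frac1k\ \ge\ v_i-\frac{4i}k,$$
while every donor has mean at least $v_i+i^2/k$.

Add unused whole donors to $A_i$ until their weight reaches $4w(A_i)/i$. The resulting pool has mean at least $v_i$. Give it its mean, which drops no point of $A_i$.

We check that the donors suffice. When $i_j\ge1$, (5) gives $i_j\ge\frac12\sqrt{kd_j}\ge\sqrt{j/(8B)}$. The weights $w(T_j)$ are at most $1/k$ and sum to at most one, so $\sum_{j\ge1}w(T_j)/\sqrt j\le2/\sqrt k$. The donor weight used is thus at most
$$\sum_{1\le i\le\sqrt k}\Big(\frac{4w(A_i)}i+\frac1k\Big)\le\frac{8\sqrt{8B}+1}{\sqrt k}\le\omega.$$
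Unused donors receive their own means.

By $(\ast)$, the loss of the class is at most
$$\eta\big(\omega+1/k+\sqrt{2B/k}\big)\le27B^{-1/2}k^{-3/2}.$$
Summing over $B$ gives at most $100k^{-3/2}$. The scheme is constant on each part of the initial splits, so its size is at most $6k$.

### C.4 Part (c)

Take $\omega=4/k$. For $1\le j\le J$, cut $T_j$ into at most $\nu_j=\lceil\sqrt{J/j}\,\rceil$ intervals of width at most $\eta/\nu_j$, and split each of them. Parts that are not tight receive their means, at loss at most zero.

Give each new tight part $R\subseteq T_j$ the value $b_R$, which drops nothing. Its deficit $e_R=\sum_{u\in R}w(u)(b_R-q(u))$ lies in $[0,\,w(R)\eta/\nu_j]$.

Let $D$ be the union of the donors, with mean $q_D\ge\tau$. Each point of $D$ joins the pool of $R$ with probability
$$\theta_R=\frac{e_R}{w(D)\,(q_D-b_R)}.$$
This makes the mean of that pool exactly $b_R$. Since $q_D-b_R\ge d_j$, (5) gives
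$$\sum_R\theta_R\le\frac k4\sum_{j=1}^J\frac1k\cdot\frac{\eta/\nu_j}{j\eta/2}\le\frac12\sum_{j=1}^J\frac1{\sqrt{jJ}}\le1.$$
With the remaining probability, points of $D$ receive $q_D$.

Only the donors and $T_0$ can have positive loss. By $(\ast)$, it is at most $6\eta/k=6/(Bk^2)$. Summing over $B$ gives at most $12k^{-2}$.

Finally, $\sum_j\nu_j\le3J$, so each class creates at most $6J$ new parts. The classes contain at most $3k$ pieces in total, so the size is at most $6k+18k=24k$. ∎

## Appendix D: Proof of Theorem 4.3

Let $N=\lceil4/\varepsilon\rceil$ and $k=\lceil(202/\delta)^\alpha\rceil$. If $\delta=0$ or $k>N$, then $\delta^\alpha=O(\varepsilon)$ and Theorem 4.1 gives the result.

Assume $k\le N$, so that $\varepsilon=O(\delta^\alpha)$. It suffices to succeed with $O(kN^2)$ samples. We use the notation of Appendix B.1 and put $\Lambda=100k^{-1/\alpha}$.

**A confidence set.** Let $P$ be the law of $(g,u,\tilde z)$ on $\Omega=\{0,1\}\times U\times\{0,1\}$, and let $\hat P$ be its empirical version from $n$ samples. For a signed measure $\nu$ on $\Omega$, define
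$$\|\nu\|_k=\max\sum_{g,I,\tilde z}|\nu(g,I,\tilde z)|.$$
The maximum is over partitions of $U$ into at most $24k$ intervals $I$, one partition for each $g$.

This norm is at most twice the supremum of $|\nu(A)|$ over unions $A$ of at most $96k$ intervals in the four copies of $U$. That class has VC dimension $O(k)$. For a class of VC dimension $d$, we have $\mathbb E\sup_A|\hat P(A)-P(A)|=O(\sqrt{d/n})$ (Devroye & Lugosi, 2001, Chapters 3–4).

Hence, with $n=O(kN^2)$ and probability at least $7/8$, $P$ lies in the compact convex set of distributions
$$\mathcal C=\{Q:\|Q-\hat P\|_k\le\gamma\}.$$
We assume this event from now on.

**Calibrated candidates.** Consider forecasts $f$ that draw $\tilde p\in U$ given $(g,u)$. Define
$$\mathcal E_Q(f)=\sum_{g',v}\big|\mathbb E_Q[(\tilde z-v)\,\mathbb I[g=g',\tilde p=v]]\big|,\qquad \Phi_Q(f)=\mathbb E_Q\big[\mathbb I[\tilde p<u](\tilde z-u+2\gamma)\big].$$
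Then $\mathrm{ECE}(f)\le\mathcal E_P(f)$, and $\mathrm{Cost}(f)\le\Phi_P(f)$ by (4). If $f$ has size at most $24k$ for each $g$, the triangle inequality gives
$$|\mathcal E_Q(f)-\mathcal E_{Q'}(f)|\le\|Q-Q'\|_k.$$

Let $\mathcal S$ be the set of forecasts of this size with $\mathcal E_{\hat P}(f)\le3\gamma$. For $\alpha=2/3$, require them to be deterministic. For $\alpha=1$, also require them to be nondecreasing in $u$, which makes them contiguous. The set $\mathcal S$ is compact, and every member has $\mathcal E_P(f)\le4\gamma\le\varepsilon$.

**A good candidate for each distribution.** Fix $Q\in\mathcal C$. For each $g$, apply Lemma 4.2 to the points of positive mass, with
$$w(u)=Q(g,u),\qquad q(u)=\mathbb E_Q[\tilde z\mid g,u]+2\gamma.$$
Extend the scheme to points of zero mass by enlarging its intervals. If a group has no mass, use any constant there. Then set $\tilde p=\min\{1,\lfloor NV\rfloor/N\}$.

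This rounding preserves determinism and monotonicity, and it does not increase the size. Since $u$ is a grid point, $\tilde p<u$ exactly when $V<u$. Therefore $\Phi_Q(f)\le2\Lambda$.

By exactness, the $Q$-mean of $\tilde z$ given $(g,V)$ is $V-2\gamma$. In particular $V-2\gamma\le1$, so $\tilde p\in[V-2\gamma,V]$. It follows that $\mathcal E_Q(f)\le2\gamma$, and hence $f\in\mathcal S$.

**One mixture for all distributions.** Write $\Phi_Q(f)=\langle Q,\ell_f\rangle$, where $\ell_f\in\mathbb R^{\Omega}$ and $|\Omega|=4N+4$. The minimax theorem for a bilinear function on compact convex sets gives
$$\min_{\ell\in\mathrm{conv}\{\ell_f:f\in\mathcal S\}}\ \max_{Q\in\mathcal C}\ \langle Q,\ell\rangle=\max_{Q\in\mathcal C}\ \min_{f\in\mathcal S}\ \Phi_Q(f)\le2\Lambda.$$
By Carathéodory's theorem, the minimum is attained by a mixture of at most $4N+5$ members of $\mathcal S$. This mixture is chosen using only $\hat P$, and its average $\Phi_P$ is at most $2\Lambda$.

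For $\alpha=1/2$, output the mixture itself. Its cost is at most $2\Lambda\le\delta$. Since $\mathcal E_P$ is convex, its ECE is at most $\varepsilon$.

**Selecting a deterministic forecast.** For $\alpha\in\{2/3,1\}$, some component $f^*$ of the mixture has $\Phi_P(f^*)\le2\Lambda$. We select a component using $n'$ fresh samples. Define
$$\mu(f)=P(\tilde p<u),\qquad H(f)=\mathbb E_P\big[\mathbb I[\tilde p<u](\tilde z-u+3\gamma/2)\big].$$
Then $\mathrm{Cost}(f)\le H(f)-\gamma\mu(f)/2$ by (4), and $\Phi_P(f)=H(f)+\gamma\mu(f)/2$.

The variable defining $H(f)$ is bounded by $2$ in absolute value and has second moment at most $4\mu(f)$. Apply Bernstein's inequality and a union bound over the components. With probability at least $7/8$, every empirical mean $\hat H(f)$ satisfies
$$|\hat H(f)-H(f)|\le C\Big(\sqrt{\frac{\mu(f)\ln N}{n'}}+\frac{\ln N}{n'}\Big)\le\frac{\gamma\mu(f)}2+\rho,\qquad\rho=\frac{C'N\ln N}{n'},$$
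for absolute constants $C$ and $C'$. Take $n'=\lceil C'kN^2\rceil$. Since $\ln N\le\sqrt N$ and $k\le N$, we have $\rho\le k^{-3/2}\le k^{-1/\alpha}$.

Output the component $\hat f$ that minimizes $\hat H$. It lies in $\mathcal S$, so it has the required type and ECE at most $\varepsilon$. Its cost satisfies
$$\mathrm{Cost}(\hat f)\le\hat H(\hat f)+\rho\le\hat H(f^*)+\rho\le\Phi_P(f^*)+2\rho\le202\,k^{-1/\alpha}\le\delta.$$
The total failure probability is at most $1/4$. ∎
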